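# ON A TRANSFER PRINCIPLE FROM LINEAR TO SEMIDEFINITE OPTIMIZATION FOR LINE-SEARCH AND ARC-SEARCH INTERIOR-POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual interior-point algorithms are usually extended from linear optimization (LO) to semidefinite optimization (SDO) one at a time, each with a new proof. We prove a transfer principle for feasible algorithms with Nesterov-Todd scaling whose LO analysis proceeds step by step, uniformly in the constraint matrix. For one Newton step with a diagonal scaled right-hand side, the eigenvalues of $XS$ reachable in SDO of order $n$ are exactly the products $xs$ reachable in LO with $n$ variables. Hence such analyses of first-order algorithms hold for SDO with unchanged constants, for arbitrary neighborhoods and potentials. For arcs that match a Taylor expansion to a fixed order, including Yang's ellipse, every convex permutation-invariant guarantee for LO with $Kn$ variables holds for SDO of order $n$, where $K$ is independent of $n$. Examples show that the first result can fail for other scalings and that the second fails without convexity.

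## 1. Introduction

Linear optimization (LO) is the diagonal case of semidefinite optimization (SDO), and most interior-point methods (IPMs) for SDO began as methods for LO. Alizadeh [2] argued early on that many LO algorithms and their proofs can be translated mechanically. For primal-dual methods the translation is delicate, because the primal and dual matrices do not commute.

Nesterov and Todd [15] introduced a scaling (the NT scaling) that makes the two iterates equal. Sturm and Zhang [18] and de Klerk [6] developed the analysis in this scaled space. Even there, the search directions do not commute with the iterate, and extensions have been proved for one algorithm or one family at a time. Examples are the predictor-corrector method of Mizuno, Todd and Ye [11] (see [6]), long-step methods [14], self-regular methods [16], and the method of Ai and Zhang [1], extended by Li and Terlaky [10]. Schmieta and Alizadeh [17] carried several such analyses on to symmetric cones.

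Higher-order methods have the same history. Power series methods for LO go back to Monteiro, Adler and Resende [13], and a second-order method with centering was analyzed in [21]. Yang [20] proposed searching along an ellipse. Kheirfam and Moslemi [9] extended his algorithm to SDO and obtained the same order of complexity as for LO. Recently, Yamashita and Yang [19] analyzed a long-step arc-search method for SDO.

We ask whether this recurring agreement between LO and SDO follows from a general theorem. The usual LO analysis shows that, whatever the constraint matrix, a prescribed step takes the vector $xs$ into a prescribed set. We call such a statement an *LO guarantee* and use it as a black box. For feasible NT steps we prove two results.

- Every LO guarantee for a first-order step holds for SDO in the same dimension, with no assumption on the set (Theorem 4.1). We also determine the reachable spectra exactly.
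- For arcs of any fixed order, in the sense of Definition 2.1, every convex permutation-invariant LO guarantee in dimension $Kn$ holds for SDO of order $n$ (Theorem 4.2). The constant $K$ is independent of $n$, of the iterate and of the set.

Complexity bounds built from such guarantees then transfer without any matrix analysis (Theorem 4.3). Statements that rely on the constraints being the same in different iterations are not covered. Superlinear convergence is one of these, and it is much more delicate for SDO [12].

The first result is short once one sees that the matrix arithmetic-geometric mean inequality of Bhatia and Kittaneh [4] gives the only restriction on the new spectrum besides positivity and the trace. The second combines classical majorization [3] with a construction of LO problems whose arcs deviate in every direction at least as far as any SDO arc. To our knowledge, neither statement has appeared before.

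Section 2 describes the steps and the generic algorithm. Section 3 contains the lemmas, and Section 4 the transfer theorems. Section 5 gives applications and counterexamples, and Section 6 concludes.

Products, powers and inequalities of vectors are componentwise. We write $\mathbf 1$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm and $v_{\min}$ for the least entry of $v$. The space $\mathbb S^n$ of symmetric matrices, with $n\ge2$, has the trace inner product, and $X\circ S=(XS+SX)/2$. If $Y$ has real eigenvalues, $\lambda(Y)$ lists them in nonincreasing order. A set of vectors is *symmetric* if it is invariant under permutations of coordinates. Finally, $z^{[K]}$ is the concatenation of $K$ copies of $z$, and the coordinates carrying $z_i$ form its *block* $i$.

## 2. SDO problem and search directions

Consider the pair

$$\min\{\operatorname{Tr}(CX):\operatorname{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{P}$$

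$$\max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},\tag{D}$$

and a strictly feasible point $(X,y,S)$. Let $v>0$ be such that $v^2$ lists the eigenvalues of $XS$, in any chosen order. The NT scaling followed by an orthogonal change of basis gives a nonsingular $P$ with

$$PXP^T=P^{-T}SP^{-1}=V:=\operatorname{Diag}(v).$$

The scaled primal directions form the subspace

$$\mathcal L=\{PDP^T: D\in\mathbb S^n,\ \operatorname{Tr}(A_iD)=0,\ i=1,\dots,m\},$$

and the scaled dual directions form $\mathcal L^\perp$.

A *step of order $k$ at $v$* is specified by vectors $g_1,\dots,g_k\in\mathbb R^n$ and real weights $\theta_1,\dots,\theta_k$. For $j=1,\dots,k$ we solve

$$X_j\in\mathcal L,\quad S_j\in\mathcal L^\perp,\quad V\circ(X_j+S_j)=\operatorname{Diag}(vg_j)-\sum_{a+b=j}X_a\circ S_b,\tag{1}$$

where $a,b\ge1$. The map $D\mapsto V\circ D$ multiplies the entry $(i,l)$ by $(v_i+v_l)/2$, so (1) has a unique solution. The new scaled point is

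$$X^+=V+\sum_{j=1}^k\theta_jX_j,\qquad S^+=V+\sum_{j=1}^k\theta_jS_j.\tag{2}$$

The step is *interior* if $X^+,S^+\succ0$. Its *SDO outcome* is then $\lambda(X^+S^+)$, which is unchanged when the scaling is undone.

For a subspace $L\subseteq\mathbb R^n$, the same data define an LO step:

$$x_j\in L,\quad s_j\in L^\perp,\quad v(x_j+s_j)=vg_j-\sum_{a+b=j}x_as_b.\tag{3}$$

It is interior if $x^+=v+\sum\theta_jx_j$ and $s^+=v+\sum\theta_js_j$ are positive, and its *LO outcome* is then $x^+s^+$. Every $L$ comes from an LO problem: take a constraint matrix $A$ with null space $L$, right-hand side $Av$ and cost $v$.

For a *first-order step* ($k=1$) we absorb the weight into the right-hand side, so the step is given by one vector $g$. Higher-order steps are taken along arcs.

**Definition 2.1.** Let $k\ge2$, $\gamma\ge1$, $g_1\ne0$ and $\rho=\|g_1\|/v_{\min}$. An *arc of order $k$ with constant $\gamma$* is a family of steps with fixed $g_j$ and weights $\theta_j(t)$, $0<t\le\tau$, such that $\theta_1(t)=t$ and

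$$\|g_j\|\le\gamma\rho^jv_{\min},\qquad|\theta_j(t)-t^j|\le\gamma\,t^j(\rho t)^{k+1-j},\qquad j=2,\dots,k.$$

Power series arcs have $\theta_j=t^j$ and $g_j=0$ for $j\ge2$. The second-order arc with $g_1=-v$, $\theta_2=t^2$ and centering term $g_2=\sigma\mu/v$, where $\mu=\|v\|^2/n$ and $0\le\sigma\le1$, also qualifies. The ellipse of [9, 20] has

$$g_1=-v,\quad g_2=0,\quad t=\sin\alpha,\quad\theta_2=2(1-\cos\alpha).$$

Here $\rho\ge1\ge t$ and $\theta_2-t^2=(1-\cos\alpha)^2\le t^4$. In all three cases we may take $\gamma=1$.

**Definition 2.2.** A set $\mathcal N$ of positive vectors is an *LO guarantee* for a step if, for every subspace $L$, the step is interior and its outcome lies in $\mathcal N$. For an arc we require that, for every $L$, all its steps be interior and the outcome at $t=\tau$ lie in $\mathcal N$.

**Definition 2.3.** Fix $\varepsilon>0$ and a positive $z^0\in\mathbb R^N$. A *stepwise analysis in dimension $N$ with bound $T$* is a rule with the following two properties.

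1. Given $z^0,\dots,z^\nu$ with $\mathbf 1^Tz^\nu>N\varepsilon$, it returns a first-order step or an arc at $\sqrt{z^\nu}$, together with an LO guarantee $\mathcal N_\nu$ for it.
2. Every sequence generated by choosing $z^{\nu+1}\in\mathcal N_\nu$ reaches $\mathbf 1^Tz^\nu\le N\varepsilon$ within $T$ steps.

For path-following methods, $\mathcal N_\nu$ is a neighborhood intersected with a bound on the gap. For potential reduction and kernel function methods, it is a level set. The dependence on the history allows for barrier parameters and for inner and outer iterations.

The *$K$-fold replication* of a step or arc has the data $v^{[K]}$, $g_j^{[K]}$ and the same weights. Its guarantees concern all subspaces of $\mathbb R^{Kn}$. The following algorithm runs an LO rule on an SDO problem. Replication is used only to consult the rule, and all matrices keep the order $n$.

> **Algorithm 1: SDO version of an LO rule**
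>
> Input: a strictly feasible point, a list $\lambda^0$ of the eigenvalues of $XS$, and a stepwise analysis in dimension $Kn$ starting from $(\lambda^0)^{[K]}$. Set $\nu=0$.
>
> While $\operatorname{Tr}(XS)>n\varepsilon$:
>
> Step 1: Compute the NT scaling with $v^2=\lambda^\nu$.
>
> Step 2: Apply the rule to $(\lambda^0)^{[K]},\dots,(\lambda^\nu)^{[K]}$ to obtain $g_j^{[K]}$, the weights and $\mathcal N_\nu$.
>
> Step 3: Solve (1) and form the point (2), with $t=\tau$ for an arc.
>
> Step 4: Accept this point, or another strictly feasible point found by a search, whose eigenvalues have an ordering $\lambda^{\nu+1}$ with $(\lambda^{\nu+1})^{[K]}\in\mathcal N_\nu$.
>
> Step 5: Undo the scaling and set $\nu:=\nu+1$.

Our task is to show that the point (2) can always be accepted.

## 3. Technical results

The first lemma is the inequality of Bhatia and Kittaneh [4]. We include a short proof.

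**Lemma 3.1.** *If $X,S\succ0$, then $2\sqrt{\lambda_j(XS)}\le\lambda_j(X+S)$ for all $j$.*

*Proof.* Put $\sigma=\sqrt{\lambda_j(XS)}$. The matrix $S-\sigma^2X^{-1}$ is congruent to $X^{1/2}SX^{1/2}-\sigma^2I$, so it has at least $j$ nonnegative eigenvalues. By monotonicity of eigenvalues, so does

$$X+S-2\sigma I=(S-\sigma^2X^{-1})+(X^{1/2}-\sigma X^{-1/2})^2.\qquad\square$$

The next two facts are also classical; see [3].

**Lemma 3.2.** *(i) If $X,S\succ0$, then $\lambda(XS)$ is a convex combination of permutations of $\lambda(X\circ S)$.*

*(ii) If $Y,Y'\in\mathbb S^n$ and $Y'-Y=E_1-E_2$ with $E_1,E_2\succeq0$, then $\|\lambda(Y')-\lambda(Y)\|_1\le\operatorname{Tr}(E_1+E_2)$.*

*Proof.* Since $XS$ has real eigenvalues, $U^TXSU$ is triangular for some orthogonal $U$. Its diagonal lists the eigenvalues of $XS$ and equals the diagonal of $U^T(X\circ S)U$. The latter is the image of $\lambda(X\circ S)$ under a doubly stochastic matrix. Birkhoff's theorem gives (i).

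For (ii), let $Z=Y+E_1=Y'+E_2$. Monotonicity gives $\|\lambda(Z)-\lambda(Y)\|_1=\operatorname{Tr}E_1$ and $\|\lambda(Z)-\lambda(Y')\|_1=\operatorname{Tr}E_2$. $\square$

Put $\theta_j=0$ for $j>k$, and define

$$z^*=v^2+\sum_{j=1}^k\theta_jvg_j,\qquad\kappa_{ab}=\theta_a\theta_b-\theta_{a+b}.$$

Multiplying out (2) and using (1), we obtain

$$X^+\circ S^+=\operatorname{Diag}(z^*)+\sum_{a,b=1}^k\kappa_{ab}\,X_a\circ S_b.\tag{4}$$

The same identity holds for vectors.

Two rescalings will be used. Multiplying $v$ and all $g_j$ by $c>0$ multiplies all outcomes by $c^2$. The substitution

$$g_j\to c^jg_j,\qquad\theta_j\to c^{-j}\theta_j,\qquad t\to t/c\tag{5}$$

multiplies the $j$th directions by $c^j$ and does not change the new point. After these rescalings and a permutation, every arc is *normalized*:

$$v_1=v_{\min}=1,\quad\|g_1\|=1,\quad\|g_j\|\le\gamma,\quad|\theta_j(t)-t^j|\le\gamma t^{k+1}.\tag{6}$$

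In the rest of this section, all constants, including those in $O(\cdot)$, depend only on $k$ and $\gamma$.

**Lemma 3.3.** *There are constants $t_1,C_1>0$ such that the following holds for every normalized arc, every $\mathcal L$ and every $t\le\min\{\tau,t_1\}$. The SDO step is interior, and its outcome is a convex combination of permutations of a vector $z^*+d$ with*

$$\mathbf 1^Td=0,\qquad\|d\|_1\le C_1t^{k+1}.\tag{7}$$

*Proof.* By orthogonality, (1) and $v_{\min}=1$,

$$\big(\|X_j\|_F^2+\|S_j\|_F^2\big)^{1/2}=\|X_j+S_j\|_F\le\|g_j\|+\sum_{a+b=j}\|X_a\|_F\|S_b\|_F.$$

By induction, all directions have norm $O(1)$. For $t\le1$, (6) gives $\theta_j=O(t)$ and $\kappa_{ab}=O(t^{k+1})$. Hence the step is interior if $t_1\le1$ is small enough.

The sum in (4) has trace zero. Since $4X_a\circ S_b=(X_a+S_b)^2-(X_a-S_b)^2$, this sum is a difference of two positive semidefinite matrices of trace $O(t^{k+1})$. By Lemma 3.2(ii), the eigenvalues of $X^+\circ S^+$ can be listed as $z^*+d$ with $d$ satisfying (7). Now apply Lemma 3.2(i). $\square$

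We shall show that LO problems in dimension $Kn$ produce, after convexification, every deviation allowed by (7). The construction is governed by a scalar recursion.

**Lemma 3.4.** *There are $\alpha,\beta,U>0$, depending only on $k$, with $\alpha^2+\beta^2<1$, such that the formal power series $c(u)=\sum_{j\ge2}c_ju^j$ defined by*

$$2c(u)=(\alpha u+\beta c(u))^2-c(u)^2\tag{8}$$

*satisfies*

$$c_k>0,\qquad1-\alpha U+(1-\beta)\sum_{j=2}^kc_jU^j\le-\tfrac12.$$

*Proof.* Equation (8) determines the coefficients recursively, and $c_j=\alpha^j\hat c_j(\beta)$ for polynomials $\hat c_j$. For $\alpha=\beta=1$ the solution is $u^2/(2-2u)$, so $\hat c_j(1)=1/2$. Choose $\beta\in(0,1)$ so close to $1$ that

$$\hat c_k(\beta)>0,\qquad(1-\beta)\sum_{j=2}^k2^j\hat c_j(\beta)\le\tfrac12.$$

Then take $0<\alpha<\sqrt{1-\beta^2}$ and $U=2/\alpha$. $\square$

**Lemma 3.5.** *There is a constant $K_0$ with the following property. Let $K\ge K_0$ be even, and let $\mathcal N$ be a convex symmetric LO guarantee for the $K$-fold replication of a normalized arc. Then*

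*(i) $\tau\le t_1$;*

*(ii) at $t=\tau$, we have $(z^*+d)^{[K]}\in\mathcal N$ for every $d$ satisfying (7).*

*Proof.* Put $M=K/2$ and $\delta=2/\sqrt M$. We take $K_0$ large, so that $\delta$ is as small as needed. Apply (5) with $c=\delta$, and write $u=t/\delta$. From now on $g_j$, $\theta_j$ and $\kappa_{ab}$ denote the rescaled quantities; $z^*$ is unchanged. A bar denotes $M$-fold replication. By (6),

$$\|\bar g_1\|=2,\qquad\|\bar g_1\|_\infty\le\delta,\qquad\|\bar g_j\|\le2\gamma\delta\ \ (j\ge2),\qquad|\theta_j-u^j|\le\gamma\delta u^{k+1}.\tag{9}$$

*The subspaces.* For an orthogonal matrix $R$ of order $Mn$, let

$$L=\{(r+Rr,\ r-Rr):r\in\mathbb R^{Mn}\}.$$

Then $L^\perp=\{(r-Rr,\ r+Rr):r\in\mathbb R^{Mn}\}$. The solution of the replicated system (3) is

$$x_j=(r_j+q_j,\ r_j-q_j),\qquad s_j=(r_j-q_j,\ r_j+q_j),$$

where

$$q_j=Rr_j,\qquad2r_j=\bar g_j+\bar v^{-1}\sum_{a+b=j}(q_aq_b-r_ar_b).\tag{10}$$

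Indeed, the terms $q_ar_b-r_aq_b$ cancel in every sum that is symmetric in $a$ and $b$. For the same reason, (4) shows that both halves of $x^+s^+$ equal

$$\bar z^*+\Delta,\qquad\Delta=\sum_{a,b=1}^k\kappa_{ab}(r_ar_b-q_aq_b).\tag{11}$$

Since $R$ is orthogonal, $\mathbf 1^T\Delta=0$.

*The choice of $R$.* Fix an index $i\ne1$. In $\mathbb R^{Mn}$, let

- $e$ be the coordinate vector of one coordinate in block $1$;
- $f$ be a unit vector that is constant on the other $M-1$ coordinates of block $1$ and zero elsewhere;
- $h$ be a unit vector that is constant on block $i$ and zero elsewhere.

Take $\alpha,\beta,U$ from Lemma 3.4. Choose $\xi_1,\xi_2\in\operatorname{span}\{f,h\}$ with Gram matrix

$$\begin{pmatrix}1-\alpha^2&-\alpha\beta\\-\alpha\beta&1-\beta^2\end{pmatrix}.$$

This is possible because its least eigenvalue is $1-\alpha^2-\beta^2>0$. We remain free to rotate the pair in that plane. The vectors

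$$p_1=\alpha e+\xi_1,\qquad p_2=\beta e+\xi_2$$

are orthonormal, and $\|\xi_1\|_\infty,\|\xi_2\|_\infty\le\delta$.

By (9), $r_1=\bar g_1/2$ is a unit vector with $e^Tr_1=O(\delta)$. Let $e'$ be the unit vector obtained by orthogonalizing $e$ against $r_1$. Choose $R$ with $Rr_1=p_1$ and $Re'=p_2$. Then $q_1=p_1$ and $\|Re-p_2\|=O(\delta)$.

*The directions.* We claim that

$$\|r_j-c_je\|=O(\delta),\qquad\|q_j-c_jp_2\|=O(\delta),\qquad j=2,\dots,k.\tag{12}$$

Suppose this holds for the indices from $2$ to $j-1$. Then every $r_a$ and $q_a$ with $a<j$ has Euclidean norm $O(1)$ and is within $O(\delta)$ of a multiple of $e$ in the maximum norm. The multiples are $0$ for $r_1$, $\alpha$ for $q_1$, and $c_a$ and $\beta c_a$ for $r_a$ and $q_a$ with $a\ge2$.

By the inequality $\|xy\|\le\|x\|_\infty\|y\|$, a product of two such vectors is within $O(\delta)$, in the Euclidean norm, of $e$ times the product of their multiples. Division by $\bar v$ fixes $e$ and does not increase norms. Comparing (10) with the coefficient of $u^j$ in (8), and using (9), we get the estimate for $r_j$. Applying $R$ gives the estimate for $q_j$. This proves (12).

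*Part (i).* Suppose that $\tau\ge\delta U$. At $u=U$, by (9) and (12), the coordinate $e$ of the first half of $s^+$ equals

$$1-\alpha U+(1-\beta)\sum_{j=2}^kc_jU^j+O(\delta).$$

By Lemma 3.4 this is negative for small $\delta$, contrary to the LO guarantee. Thus $\tau<\delta U$, and $\delta U\le t_1$ for small $\delta$.

*Part (ii).* Let $u=\tau/\delta<U$. By (9),

$$\kappa_{ab}=\begin{cases}O(\delta u^{k+1}),&a+b\le k,\\u^{a+b}+O(\delta u^{k+1}),&a+b>k.\end{cases}$$

Restrict all vectors to the coordinates outside block $1$, and put $\eta_1=h^T\xi_1$ and $\eta_2=h^T\xi_2$. On these coordinates $q_1=\eta_1h$. For $a\ge2$, (12) gives $r_a=O(\delta)$ and $q_a=c_a\eta_2h+O(\delta)$ in the Euclidean norm. Since $k\ge2$, every pair with $a+b>k$ has an index at least $2$. The Cauchy-Schwarz inequality therefore gives, outside block $1$,

$$\big\|\Delta+u^{k+1}F(u)\,h^2\big\|_1=O(\delta u^{k+1}),\tag{13}$$

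where

$$F(u)=2c_k\eta_1\eta_2+\eta_2^2H(u),\qquad H(u)=\sum_{\substack{2\le a,b\le k\\a+b>k}}c_ac_bu^{a+b-k-1}.$$

Fix $\zeta\in(0,1]$ with $\zeta\max_{[0,U]}|H|\le c_k$. As the pair $\xi_1,\xi_2$ rotates, the vector $(\eta_1,\eta_2)$ takes every direction, and its squared length is at least $1-\alpha^2-\beta^2$. Hence, for either sign, we can arrange that $\eta_2=\pm\zeta\eta_1$. Then

$$\pm F(u)\ge c_k\zeta\eta_1^2\ge c_0:=\tfrac12c_k\zeta(1-\alpha^2-\beta^2)>0.$$

For each $i\ne1$ and each sign, average the outcome (11) within its blocks. The result is a convex combination of permutations of an outcome, so it belongs to $\mathcal N$. It has the form $(z^*+d^{i,\pm})^{[K]}$, where $Md^{i,\pm}$ is the vector of block sums of $\Delta$. In particular, $\mathbf 1^Td^{i,\pm}=0$.

Let $\phi\in\mathbb R^n$ satisfy $\phi_1=0$. Choose $i\ne1$ with $|\phi_i|=\|\phi\|_\infty$, and the sign for which $\phi_iF(u)\le0$. The entries of $h^2$ sum to one, so (13) and $M=4/\delta^2$ yield, for small $\delta$,

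$$\phi^Td^{i,\pm}\ge\frac{c_0u^{k+1}}{2M}\|\phi\|_\infty=\frac{c_0}{8}\,\delta^{1-k}\tau^{k+1}\|\phi\|_\infty\ge C_1\tau^{k+1}\|\phi\|_\infty.$$

The right-hand side is at least $\phi^Td$ for every $d$ satisfying (7). All these vectors are orthogonal to $\mathbf 1$, so the condition $\phi_1=0$ is no restriction. By the separation theorem, $d$ lies in the convex hull of the finitely many vectors $d^{i,\pm}$. Convexity of $\mathcal N$ proves (ii). $\square$

## 4. Complexity analysis

We first determine what one Newton step can do.

**Theorem 4.1.** *Consider the first-order step $g$ at $v$, and put $w=v+g/2$. Let*

$$\Sigma=\{z\in\mathbb R^n:\ 0<z\le w^2,\ \mathbf 1^Tz=v^T(v+g)\}$$

*if $w>0$, and $\Sigma=\emptyset$ otherwise.*

*(i) The step is interior for all LO problems if and only if it is interior for all SDO problems. Both hold if and only if $\|g\|<2w_{\min}$.*

*(ii) The set of LO outcomes is $\Sigma$. The SDO outcomes are exactly the nonincreasing rearrangements of the vectors in $\Sigma$. Each SDO outcome belongs to $\Sigma$ when its entries are put in the same order as those of $w$.*

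*Consequently, if $\mathcal N$ is any LO guarantee for the step, then every SDO step is interior and its outcome, so ordered, lies in $\mathcal N$.*

*Proof.* Let $G=\operatorname{Diag}(g)$ and $W=\operatorname{Diag}(w)$. Equation (1) reads $X_1+S_1=G$. Write $X_1=G/2+Q$ and $S_1=G/2-Q$. Orthogonality is equivalent to $\|Q\|_F=\|g\|/2$, and

$$X^+=W+Q,\qquad S^+=W-Q.$$

Every symmetric $Q$ of this norm occurs, for example with $\mathcal L=\mathbb RX_1$. In the same way, the LO steps correspond exactly to the diagonal $Q$ of this norm.

If $\|g\|<2w_{\min}$, then $W\pm Q\succ0$ for all such $Q$. Otherwise, the diagonal $Q$ concentrated at a least entry of $w$ gives a step that is not interior. This proves (i).

An interior step requires $w>0$. The LO outcomes are then the positive vectors $w^2-q^2$ with $\|q\|=\|g\|/2$. Since $\|w\|^2-\|g\|^2/4=v^T(v+g)$, they form $\Sigma$. Diagonal $Q$ show that their rearrangements are SDO outcomes.

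Conversely, list the eigenvalues of $X^+S^+$ as a vector $z$ ordered like $w$. Since $X^++S^+=2W$, Lemma 3.1 gives $0<z\le w^2$. Moreover,

$$\mathbf 1^Tz=\operatorname{Tr}\big((W+Q)(W-Q)\big)=\|w\|^2-\|g\|^2/4.$$

Hence $z\in\Sigma$. $\square$

When $\|g\|<2w_{\min}$, the set $\Sigma$ is the simplex with vertices $w^2-\frac14\|g\|^2e_i$, where $e_i$ are the coordinate vectors. Thus the exact SDO worst case of any convex symmetric function of the new spectrum is found by $n$ function evaluations.

The next theorem is the counterpart for arcs.

**Theorem 4.2.** *For every $k\ge2$ and $\gamma\ge1$ there is $K_0(k,\gamma)$ such that the following holds for all $n\ge2$ and all even $K\ge K_0$. Consider an arc of order $k$ with constant $\gamma$ at $v\in\mathbb R^n$. Let $\mathcal N$ be a convex symmetric LO guarantee for its $K$-fold replication. Then, for every subspace $\mathcal L\subseteq\mathbb S^n$, all steps of the arc are interior, and at $t=\tau$*

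$$\lambda(X^+S^+)^{[K]}\in\mathcal N.$$

*Proof.* Normalize the arc and rescale $\mathcal N$ accordingly. By Lemma 3.5(i), $\tau\le t_1$. By Lemma 3.3, all SDO steps are interior, and the outcome at $\tau$ is a convex combination of permutations of some $z^*+d$ satisfying (7). Lemma 3.5(ii) gives $(z^*+d)^{[K]}\in\mathcal N$. The conclusion follows because $\mathcal N$ is convex and symmetric. $\square$

Together, these theorems give the transfer principle.

**Theorem 4.3.** *Let a strictly feasible point of (P) and (D) be given, and let $\lambda^0$ list the eigenvalues of $XS$. Consider a stepwise analysis in dimension $Kn$ with bound $T$, starting from $(\lambda^0)^{[K]}$. Assume one of the following.*

*(i) $K=1$ and all steps are of first order.*

*(ii) On replicated sequences, the rule returns replications of first-order steps or of arcs of order at most $k$ with constant $\gamma$. The guarantees of the arcs are convex and symmetric, and $K$ is even with $K\ge\max_{2\le j\le k}K_0(j,\gamma)$.*

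*Then the point (2) is always acceptable in Step 4, and Algorithm 1 finds a strictly feasible point with $\operatorname{Tr}(XS)\le n\varepsilon$ within $T$ iterations.*

*Proof.* In case (i), acceptability is Theorem 4.1. In case (ii), it is Theorem 4.2 for arcs.

For a first-order step in case (ii), note that the LO step for the direct sum of $K$ copies of $L\subseteq\mathbb R^n$ is the replication of the step for $L$. Hence $\{z:z^{[K]}\in\mathcal N_\nu\}$ is an LO guarantee in dimension $n$, and Theorem 4.1 applies.

In both cases, the vectors $z^\nu=(\lambda^\nu)^{[K]}$ satisfy $z^{\nu+1}\in\mathcal N_\nu$. Their mean is $\operatorname{Tr}(XS)/n$, so Definition 2.3 gives the bound. $\square$

**Remark 4.4.** On the SDO side, the transfer uses orthogonality only in the form $\operatorname{Tr}(X_aS_b)+\operatorname{Tr}(X_bS_a)=0$. It therefore applies also to feasible methods on self-dual embeddings.

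**Remark 4.5.** The proofs remain valid for a symmetric cone of rank $n$, with the trace inner product and a Jordan frame in place of the diagonal. The outcome is then $\lambda(P(x^{1/2})s)$, where $P(\cdot)$ is the quadratic representation. Besides the spectral and Peirce decompositions, three facts are needed:

- $P(x^{1/2})$ preserves inertia [8];
- $x\preceq y$ implies $\lambda(x)\le\lambda(y)$ [8];
- $\lambda(P(x^{1/2})s)$ is majorized by $\lambda(x\circ s)$ [7].

## 5. Examples

Examples 1 and 2 illustrate the use of the theorems. Examples 3 and 4 concern their hypotheses. For $z\in\mathbb R^N$ let $\mu(z)=\mathbf 1^Tz/N$, and define the convex symmetric cone

$$\mathcal C_N(\vartheta)=\{z>0:\|z-\mu(z)\mathbf 1\|\le\vartheta\mu(z)\}.$$

**Example 1** (First-order steps). By [11], the step $g=-tv$ with $t=8^{-1/4}n^{-1/2}$ takes $\mathcal C_n(1/4)$ into $\mathcal C_n(1/2)$ in LO and multiplies $\mu$ by $1-t$. A centering step then returns to $\mathcal C_n(1/4)$ with the same $\mu$. By Theorem 4.3(i), the method has exactly these constants in SDO.

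A guarantee need not be symmetric. Take any target $w>0$ with $\|w-v\|<w_{\min}$, and Darvay's direction $g=2(w-v)$ [5]. By Theorem 4.1, the SDO step is interior, and its eigenvalues can be listed as $(v^+)^2=w^2-q^2$ with $\|q\|=\|w-v\|$. Therefore

$$\|w-v^+\|\le\sum_i\frac{q_i^2}{w_i+v_i^+}\le\frac{\|w-v\|^2}{w_{\min}}.$$

Thus NT steps converge quadratically to any prescribed spectrum within this range, regardless of multiplicities or gaps between eigenvalues.

**Example 2** (Yang's ellipse). For LO in dimension $N$, the ellipse with $\tau=1/(4\sqrt N)$ takes $\mathcal C_N(1/4)$ into $\mathcal C_N(1/2)$ and multiplies $\mu$ by $1-\tau$. This is the estimate of [20], with the constants of [9]. Take $N=Kn$, with $K\ge K_0(2,1)$ a fixed even number, and alternate with centering steps, recomputing the NT scaling before each step.

Theorem 4.3(ii) gives at most $\lceil4\sqrt{Kn}\log(\mu^0/\varepsilon)\rceil$ such pairs of steps, where $\mu^0$ is the initial value of $\mu$. Here the starting spectrum is in $\mathcal C_n(1/(4\sqrt K))$. The order of complexity obtained in [9] thus follows from the LO estimate alone. Wide neighborhoods $\{z:z_{\min}\ge\vartheta\mu(z)\}$ are not changed by replication, so for them the parameter $\vartheta$ is preserved as well.

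**Example 3** (Other scalings). With an additional diagonal scaling, as in the commutative class [14], the first-order equation becomes

$$(X_1)_{il}+\omega_{il}(S_1)_{il}=\operatorname{Diag}(g)_{il},\qquad\omega_{ii}=1,\quad\omega_{il}=\omega_{li}>0.$$

The NT direction has all $\omega_{il}=1$. The HKM direction has $\omega_{il}=(v_i^2+v_l^2)/(2v_iv_l)$.

Suppose that $\omega=\omega_{12}\ne1$, $n\ge3$ and $0<\|\mathbf 1-v\|<1$. The step $g=2(\mathbf 1-v)$ has the LO guarantee $\{z:0<z\le\mathbf 1\}$. Let $J=e_1e_2^T+e_2e_1^T$, and choose $\sigma,\eta>0$ with $2\sigma^2+\eta^2=\|\mathbf 1-v\|^2$. Put

$$X^+=I+\sigma\omega^{1/2}J+\eta e_3e_3^T,\qquad S^+=I-\sigma\omega^{-1/2}J-\eta e_3e_3^T.$$

The directions $X^+-V$ and $S^+-V$ are orthogonal and solve the equation above. For small $\sigma$ the step is interior, but $X^+S^+$ has the eigenvalue

$$1+\sigma|\omega^{1/2}-\omega^{-1/2}|-\sigma^2>1.$$

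Hence Theorem 4.1 fails for this direction.

**Example 4** (Convexity is needed for arcs). Let $v=(1,2)^T$ and $Q=\sqrt{5/8}\,(e_1e_2^T+e_2e_1^T)$. Take $\mathcal L=\mathbb R(Q-V/2)$ and follow Yang's ellipse. Then $X_1=-V/2+Q$, $S_1=-V/2-Q$ and $z^*=(1-t)v^2$.

By (4), the symmetric part of $X^+S^+$ is $\operatorname{Diag}(z^*)+O(t^3)$. The skew-symmetric part is $t(QV-VQ)+O(t^2)$. Hence

$$\|\lambda(X^+S^+)\|^2=\operatorname{Tr}\big((X^+S^+)^2\big)=\|z^*\|^2-\tfrac54t^2+O(t^3).$$

For any fixed $K$, (4) shows that all LO outcomes of the replicated arc have squared norm $K\|z^*\|^2+O(t^3)$, uniformly in the subspace. For small $\tau$, the permutations of the outcomes at $\tau$ therefore form a symmetric LO guarantee that does not contain $\lambda(X^+S^+)^{[K]}$. So the exact agreement of Theorem 4.1 already fails for the ellipse, for every $K$.

## 6. Conclusion

For feasible NT methods, every stepwise LO analysis of a first-order algorithm is also an SDO analysis, with the same constants. For arcs of fixed order with convex symmetric guarantees, the same holds after multiplying the dimension by a constant.

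We have not optimized that constant, and our proof makes it large. We do not know whether $K=1$ suffices in Theorem 4.2. Infeasible arcs, and correctors whose weights do not match a Taylor expansion, such as Mehrotra's undamped corrector, are not covered and remain to be studied.
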